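# A Short Proof of the Geometric Convergence of the Generalized Arrow-Hurwicz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Huang proved that the generalized Arrow-Hurwicz method for a class of nonlinear saddle-point problems contracts a weighted norm of the error at every step, assuming an inf-sup condition, a small data condition and a restriction on the two iteration parameters. We give a shorter proof under the same assumptions. It uses one explicit energy and no auxiliary parameters, and it gives the contraction number in closed form. As in the original proof, the weight in the norm is smaller than the coercivity constant. The original statement places this weight in $(0,1)$, and a three-dimensional example shows that this is not always possible.

**AMS subject classifications:** 65N30, 65N22, 76D05

**Key words:** Nonlinear saddle-point problems, Arrow-Hurwicz method, geometric convergence, energy estimate.

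## 1 Introduction

The purpose of this paper is to simplify the convergence rate analysis of the generalized Arrow-Hurwicz method for the abstract problem below.

**Problem P.** Find $(u,p)\in V\times Q$ satisfying

$$
a_0(u,v)+N(u;u,v)-b(v,p)=\langle f,v\rangle\qquad\forall v\in V,\tag{1.1}
$$

$$
b(u,q)=0\qquad\forall q\in Q.\tag{1.2}
$$

The spaces $V$ and $Q$ are real Hilbert spaces of any dimension, and $f\in V'$. The forms $a_0$ and $b$ are bilinear, and $N$ is trilinear. We assume throughout that there are positive constants $\alpha_0\le\alpha_1$, $\alpha_2$, $\mathcal N$ and $\beta$ such that, for all $w,z,v\in V$ and $q\in Q$,

$$
a_0(v,v)\ge\alpha_0\|v\|_V^2,\qquad |a_0(z,v)|\le\alpha_1\|z\|_V\|v\|_V,\tag{1.3}
$$

$$
N(w;v,v)=0,\qquad |N(w;z,v)|\le\mathcal N\|w\|_V\|z\|_V\|v\|_V,\tag{1.4}
$$

$$
|b(v,q)|\le\alpha_2\|v\|_V\|q\|_Q,\tag{1.5}
$$

$$
\sup_{\|v\|_V\le1}b(v,q)\ge\beta\|q\|_Q.\tag{1.6}
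$$

Symmetry of $a_0$ is not required. This is the framework of Du and Huang [6]. It contains the steady incompressible Navier-Stokes and magnetohydrodynamics (MHD) equations, together with several of their discretizations.

The Arrow-Hurwicz method originates in constrained optimization [1]. Temam [9] applied it to the steady Navier-Stokes equations and proved convergence without a rate. Chen, Huang and Sheng [3] obtained a mesh-independent geometric rate for mixed element discretizations. The main theorem of Du and Huang [6, Theorem 3.1] extends that result to problem P.

The proof in [6] has two stages. In the first, a parameter in Young's inequality is chosen as a root of a quadratic equation, which gives a nonincreasing energy and bounds the iterates. In the second, this parameter is chosen anew, and a further parameter is obtained from another quadratic equation, so that both terms of a second energy contract by the same factor. The root must then be located to show that this energy and the factor are positive. The same scheme is used for virtual elements in [5]. Coefficients are also balanced through quadratic equations or inequalities in two recent works. Uludağ et al. [10, Lemma 3.2] treat a modified method for inductionless MHD, and Badea [2, Theorem 4.1] proves eventual geometric convergence in a more general setting under different conditions.

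We show that no balancing is needed. For one explicit energy, each step loses at least a fixed multiple of the sum of the squares of two consecutive velocity errors. By the inf-sup condition, that same sum controls the whole energy. Hence each step removes a fixed fraction of the energy.

The error equations, the test function, the initial error bounds and the inf-sup estimate for the pressure come from [3, 6], and we derive all of them below. Obtaining a linear rate by comparing an energy with its own decrement is a standard device in optimization; see, e.g., Deng and Yin [4]. Our contribution is to apply this device with a weight that gives boundedness and contraction from a single inequality, on the whole parameter range of [6].

One point in the statement of [6, Theorem 3.1] needs correction. The weight $\mathcal F$ of the velocity error is said there to lie in $(0,1)$, whereas the proof given there yields $\mathcal F\in(0,\alpha_0)$. The analogous result [5, Theorem 4.1] is also stated with the coercivity constant as the upper bound. We prove the theorem with $\mathcal F\in(0,\alpha_0)$. Remark 3.2 recovers the particular weight of [6], and Remark 3.3 shows that $\mathcal F<1$ cannot be required in general.

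Section 2 recalls why problem P is uniquely solvable. Section 3 contains the method and the new proof. Section 4 applies the result to discrete flow problems, and Section 5 concludes.

## 2 Unique solvability of problem P

The material in this section is classical (cf. [7, Chapter IV] and [6, Section 2]) and is included for completeness. Define $B\in L(V,Q)$ by $(Bv,q)_Q=b(v,q)$, so that $\|B\|\le\alpha_2$. Put

$$
R:=\alpha_0^{-1}\|f\|_{V'},\qquad \Lambda:=\alpha_0^{-2}\mathcal N\|f\|_{V'},\qquad\text{so that}\quad \mathcal NR=\alpha_0\Lambda.\tag{2.1}
$$

**Lemma 2.1.** *For every $w\in V$ there is exactly one pair $(z,\pi)\in\ker B\times Q$ with*

$$
a_0(z,v)+N(w;z,v)-b(v,\pi)=\langle f,v\rangle\qquad\forall v\in V.\tag{2.2}
$$

*It satisfies $\|z\|_V\le R$.*

*Proof.* By (1.3), (1.4) and the Lax-Milgram lemma, equation (2.2) restricted to $v\in\ker B$ determines a unique $z\in\ker B$. Taking $v=z$ gives $\|z\|_V\le R$. By (1.6), the adjoint $B^T$ is injective with closed range, so its range is $(\ker B)^\perp$. The functional $a_0(z,\cdot)+N(w;z,\cdot)-f$ vanishes on $\ker B$, and therefore equals $b(\cdot,\pi)$ for a unique $\pi\in Q$. $\square$

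**Theorem 2.1.** *If $\Lambda<1$, then problem P has exactly one solution $(u,p)$, and $\|u\|_V\le R$.*

*Proof.* The solutions of problem P correspond to the fixed points of the map $w\mapsto z$ of Lemma 2.1. Let $z_1,z_2$ be the images of $w_1,w_2$, and set $d=z_1-z_2$. Subtracting the two equations and testing with $d$, we get

$$
\alpha_0\|d\|_V^2\le-N(w_1-w_2;z_2,d)\le\alpha_0\Lambda\|w_1-w_2\|_V\|d\|_V.
$$

The map is thus a contraction of $V$, and Banach's fixed point theorem applies. $\square$

## 3 The generalized Arrow-Hurwicz method and its convergence rate

### 3.1 The method

We study the following iteration from [6].

**Algorithm 1.** Fix $\rho>0$ and $\alpha>0$.

*Step 1.* Compute $(u^0,p^0)\in\ker B\times Q$ from

$$
a_0(u^0,v)-b(v,p^0)=\langle f,v\rangle\qquad\forall v\in V.\tag{3.1}
$$

*Step 2.* For $n\ge0$, compute $u^{n+1}\in V$ and then $p^{n+1}\in Q$ from

$$
\rho^{-1}a_0(u^{n+1}-u^n,v)+a_0(u^n,v)+N(u^n;u^{n+1},v)=b(v,p^n)+\langle f,v\rangle\qquad\forall v\in V,\tag{3.2}
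$$

$$
\alpha(p^{n+1}-p^n,q)_Q+\rho\,b(u^{n+1},q)=0\qquad\forall q\in Q.\tag{3.3}
$$

Step 1 is well defined by Lemma 2.1 with $w=0$, and Step 2 by the Lax-Milgram lemma.

As in [6], we assume in this section that

$$
\Lambda<1,\qquad |1-\rho|\alpha_1+\rho\alpha_0\Lambda+\frac{\rho^2\alpha_2^2}{2\alpha}<\alpha_0.\tag{3.4}
$$

The second inequality says that $r<s$, where

$$
r:=|1-\rho|\alpha_1+\rho\alpha_0\Lambda,\qquad s:=\alpha_0-\frac{\rho^2\alpha_2^2}{2\alpha}.
$$

### 3.2 Two basic estimates

Let $(u,p)$ be the solution of problem P. Write

$$
E^n:=u^n-u,\qquad e^n:=p^n-p,\qquad x_n:=\|E^n\|_V,\qquad y_n:=\|e^n\|_Q,
$$

and

$$
\Phi_n:=s\,x_n^2+\alpha\,y_n^2,\qquad D_n:=x_n^2+x_{n+1}^2.
$$

Subtract (1.1) from (3.2) and multiply by $\rho$. This gives the error equation

$$
\rho\,b(v,e^n)=a_0(E^{n+1},v)+\rho N(u^n;E^{n+1},v)+g_n(v)\qquad\forall v\in V,\tag{3.5}
$$

where

$$
g_n(v):=(\rho-1)a_0(E^n,v)+\rho N(E^n;u,v),\qquad |g_n(v)|\le r\,x_n\|v\|_V.\tag{3.6}
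$$

The bound on $g_n$ holds because $\mathcal N\|u\|_V\le\mathcal NR=\alpha_0\Lambda$.

**Lemma 3.1.** *If $\Lambda<1$, then $x_0\le R$ and $\beta y_0\le2\alpha_1R$.*

*Proof.* By (3.1) and (1.1),

$$
b(v,e^0)=a_0(E^0,v)-N(u;u,v),\qquad |N(u;u,v)|\le\mathcal NR^2\|v\|_V\le\alpha_0R\|v\|_V.
$$

Taking $v=E^0\in\ker B$ gives $x_0\le R$. Then (1.6) gives $\beta y_0\le(\alpha_1+\alpha_0)R\le 2\alpha_1R$. $\square$

**Lemma 3.2.** *Under (3.4), for all $n\ge0$,*

$$
\Phi_{n+1}\le\Phi_n-(s-r)D_n.\tag{3.7}
$$

*Proof.* Taking $v=E^{n+1}$ in (3.5) gives $\rho\,b(E^{n+1},e^n)\ge\alpha_0x_{n+1}^2-rx_nx_{n+1}$. By (3.3) and (1.2), we have $e^{n+1}=e^n-\rho\alpha^{-1}BE^{n+1}$. Hence

$$
\begin{aligned}
\alpha y_{n+1}^2&=\alpha y_n^2-2\rho\,b(E^{n+1},e^n)+\rho^2\alpha^{-1}\|BE^{n+1}\|_Q^2\\
&\le\alpha y_n^2-2s\,x_{n+1}^2+2r\,x_nx_{n+1}.
\end{aligned}\tag{3.8}
$$

Adding $s\,x_{n+1}^2$ gives $\Phi_{n+1}\le\Phi_n-sD_n+2rx_nx_{n+1}$. Since $2x_nx_{n+1}\le D_n$, (3.7) follows. $\square$

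### 3.3 Convergence rate analysis

**Theorem 3.1.** *Assume (1.3)-(1.6) and (3.4). Then the errors of Algorithm 1 satisfy*

$$
\mathcal F\|E^{n+1}\|_V^2+\alpha\|e^{n+1}\|_Q^2\le\gamma\big(\mathcal F\|E^n\|_V^2+\alpha\|e^n\|_Q^2\big)\qquad\forall n\ge0,\tag{3.9}
$$

*with*

$$
\mathcal F=s\in(0,\alpha_0),\qquad \gamma=\frac{r+L}{s+L}\in(0,1),
$$

*where*

$$
K:=\Big(1+\frac{4\alpha\alpha_1^2}{s\beta^2}\Big)^{1/2},\qquad M:=\alpha_1+\rho\alpha_0(1+K),\qquad L:=\frac{2\alpha M^2}{\rho^2\beta^2}.\tag{3.10}
$$

*In particular, $\mathcal F$ and $\gamma$ depend only on $\alpha_0,\alpha_1,\alpha_2,\mathcal N,\beta,\|f\|_{V'},\rho$ and $\alpha$.*

*Proof.* Lemmas 3.2 and 3.1 give $s\,x_n^2\le\Phi_n\le\Phi_0\le sK^2R^2$. Therefore

$$
\mathcal N\|u^n\|_V\le\mathcal NR(1+K)\le\alpha_0(1+K).
$$

Apply the inf-sup condition (1.6) to (3.5). Since $r<s<\alpha_0\le M$, we obtain

$$
\rho\beta\,y_n\le Mx_{n+1}+rx_n\le M(x_n+x_{n+1}),\qquad\text{so}\qquad \alpha y_n^2\le LD_n.\tag{3.11}
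$$

Thus $\Phi_n\le(s+L)D_n$, and (3.7) yields

$$
\Phi_{n+1}\le\Phi_n-\frac{s-r}{s+L}\,\Phi_n=\gamma\,\Phi_n.\qquad\square
$$

The following remarks concern the starting values and the weight. They are not used in the proof above.

**Remark 3.1.** Step 1 of Algorithm 1 serves only to bound $\Phi_0$. For arbitrary $(u^0,p^0)\in V\times Q$, the same proof gives (3.9) with $M=\alpha_1+\rho\mathcal N\big(R+\sqrt{\Phi_0/s}\big)$. For $(u^0,p^0)=(0,0)$ we have $x_0\le R$, and (1.1) and (1.6) give $\beta y_0\le(\alpha_1+2\alpha_0)R\le3\alpha_1R$. Theorem 3.1 then holds with $4$ replaced by $9$ in $K$, which recovers [6, Remark 3.2].

**Remark 3.2.** Every weight $\mathcal F$ with $\mathcal F(2s-\mathcal F)>r^2$ is also admissible. Indeed, for $\Psi_n:=\mathcal Fx_n^2+\alpha y_n^2$, inequality (3.8) gives

$$
\Psi_n-\Psi_{n+1}\ge\mathcal Fx_n^2-2rx_nx_{n+1}+(2s-\mathcal F)x_{n+1}^2\ge\mu D_n.
$$

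Here $\mu=s-\sqrt{r^2+(s-\mathcal F)^2}\in(0,\mathcal F]$ is the least eigenvalue of the quadratic form. By (3.11), $\Psi_n\le(\mathcal F+L)D_n$, so (3.9) holds with $\gamma=1-\mu/(\mathcal F+L)\in(0,1)$.

The weight constructed in [6] lies in $(r^2/s,s)$ and is therefore covered. So is every $\mathcal F\in(r,s]$. In particular, one can take $\mathcal F\in(0,1)$ whenever $r<1$, and hence whenever $\alpha_0\le1$.

**Remark 3.3.** In general one cannot take $\mathcal F\in(0,1)$. Let $V=\mathbb R^3$ and $Q=\mathbb R$ with the Euclidean norms. Take $\rho=1$, $\alpha=1/5$, $f=(10,5,0)$ and

$$
a_0(z,v)=10\,z\cdot v,\qquad b(v,q)=v_3q,
$$

$$
N(w;z,v)=5w_1(z_1v_2-z_2v_1)+5w_2(z_1v_3-z_3v_1).
$$

Since $|N(w;z,v)|\le5|w|\,|z\times v|$, conditions (1.3)-(1.6) hold with $\alpha_0=\alpha_1=10$, $\alpha_2=\beta=1$ and $\mathcal N=5$. Condition (3.4) holds because $\Lambda=\sqrt5/4$ and $r=5\sqrt5/2<15/2=s$. Substitution into (1.1)-(1.2) and (3.1)-(3.3) confirms that

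$$
u=(1,0,0),\quad p=0;\qquad u^0=(1,\tfrac12,0),\quad p^0=0;\qquad u^1=\tfrac1{42}(40,1,-10),\quad p^1=\tfrac{25}{21}.
$$

For $n=0$, the left side of (3.9) is at least $\alpha|e^1|^2=125/441>1/4$, while the right side equals $\gamma\mathcal F/4$. So (3.9) fails for all $\mathcal F,\gamma\in(0,1)$.

## 4 Applications

### 4.1 Conforming discretizations and the steady MHD equations

Suppose that problem P satisfies (1.3)-(1.6) and (3.4). Let $V_h\subset V$ and $Q_h\subset Q$ be finite element spaces satisfying (1.6) with a constant $\beta_1>0$ independent of $h$. Conditions (1.3)-(1.5) pass to these subspaces with the same constants.

Restricting $f$ to $V_h$ cannot increase $\Lambda$ or $r$, and $s$ and $L$ do not depend on $f$. Algorithm 1 on $V_h\times Q_h$ therefore satisfies (3.9), for the error relative to the discrete solution, with $\mathcal F$ and $\gamma$ independent of $h$.

For the steady incompressible MHD equations on a convex polygon or polyhedron, $V$ is the product of the velocity and magnetic field spaces, and (1.3)-(1.6) are known (see [8] and [6, Section 4.1]). Under (3.4), we thus recover the mesh-independent rate of [6, Theorem 4.1] for uniformly inf-sup stable elements.

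### 4.2 Stabilized discretizations of the steady Navier-Stokes equations

Let $V\subset H_0^1(\Omega)^d$ and $Q\subset L_0^2(\Omega)$ be a uniformly inf-sup stable finite element pair, with $\|v\|_V=\|\nabla v\|_{L^2}$. Let $N$ be the skew-symmetrized convection form and let $b(v,q)=(\operatorname{div}v,q)$, so that $\alpha_2=1$. Put $a(z,v)=(\nabla z,\nabla v)$ and $a_0=\nu a+S_h$, where $\nu>0$ and the bilinear form $S_h$ satisfies

$$
S_h(v,v)\ge\sigma_0\|v\|_V^2,\qquad |S_h(z,v)|\le\sigma_1\|z\|_V\|v\|_V,\qquad0\le\sigma_0\le\sigma_1.
$$

Then $\alpha_0=\nu+\sigma_0$ and $\alpha_1=\nu+\sigma_1$. The variational multiscale method has $S_h(z,v)=\eta((I-\Pi_h)\nabla z,(I-\Pi_h)\nabla v)$, with $\eta>0$ and an $L^2$-orthogonal projection $\Pi_h$, so $\sigma_0=0$ and $\sigma_1=\eta$. The nonlinear step of the defect-correction method has $S_h=\delta h\,a$ with $\delta>0$, so $\sigma_0=\sigma_1=\delta h$.

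Theorem 3.1 applies directly when (3.4) holds. One may instead treat the stabilization implicitly (cf. [6, Algorithms 3 and 5]), replacing the first term of (3.2) by $\rho^{-1}m(u^{n+1}-u^n,v)$ with $m=a+\rho S_h$.

**Theorem 4.1.** *For this modified iteration, set*

$$
r=|1-\rho\nu|+\rho\alpha_0\Lambda,\qquad s=1-\frac{\rho^2}{2\alpha},
$$

*and assume $\Lambda<1$ and $r<s$. Then (3.9) holds with $\mathcal F=s\in(0,1)$ and $\gamma=(r+L)/(s+L)$, where $K$ and $L$ are given by (3.10) and $M=1+\rho\sigma_1+\rho\alpha_0(1+K)$.*

*Proof.* Lemma 3.1 is unchanged. In (3.5), the term $a_0(E^{n+1},v)$ becomes $m(E^{n+1},v)$, and $m$ has coercivity constant $1$ and bound $1+\rho\sigma_1$. In (3.6), the form $(\rho-1)a_0$ becomes $\rho a_0-m=(\rho\nu-1)a$, so the bound on $g_n$ holds with the new $r$. Since $r<s<1\le M$, the proofs of Lemma 3.2 and Theorem 3.1 apply with these constants. $\square$

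For fixed $\nu$, $\rho$ and $\alpha$, this $\gamma$ stays away from $1$ uniformly in $h$, provided that $\sigma_1$ is bounded and $s-r$ is bounded away from zero.

## 5 Conclusions

Under the assumptions of Du and Huang, the geometric convergence of the generalized Arrow-Hurwicz method follows from two inequalities for one energy:

$$
\Phi_{n+1}\le\Phi_n-(s-r)D_n,\qquad \Phi_n\le(s+L)D_n.
$$

They give $1-\gamma=(s-r)/(s+L)$. The numerator is exactly the margin in the parameter condition (3.4), and the denominator depends on neither the force nor the nonlinearity. We do not claim that this contraction number is optimal.
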